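# What It Costs to Make Multi-modal Learning Never Worse than Single (Provably)

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that receives more modalities ought to predict at least as well as one that receives fewer. Huang et al. (2021) supported this belief with a bound on the difference of the two population risks. Their bound contains a positive remainder, and also a representation gap $\gamma$ whose sign they left open.

*Can more modalities be guaranteed never to hurt, and at what cost?*

We give a learner whose risks, with probability $1-\delta$, are correctly ordered for all nested subsets of $K$ modalities at once. The comparison has no remainder and holds for every distribution and every sample size $m\ge2$. The learner returns randomized predictors, and its excess risk is the usual Rademacher term plus $O\big(\sqrt{K(K+\ln(1/\delta))/m}\big)$. We prove that the extra term is optimal, even for improper learners. We also show that $\gamma\le0$ can fail for empirical risk minimization. It can be enforced, but in the worst case this multiplies the estimation error by $\Theta(K)$.

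## 1 Introduction

Multi-modal systems are often deployed with only some of their inputs available, and one would like an additional input never to make predictions worse. Huang et al. [1] studied this question for models that compose an encoder $g$ with a task mapping $h$. For empirical risk minimization (ERM) on two modality sets $M$ and $N$, with an $L$-Lipschitz loss in $[0,1]$, their main theorem gives, with probability $1-\delta/2$,

$$
r(\hat h_M\circ\hat g_M)-r(\hat h_N\circ\hat g_N)\le\gamma_{\mathcal S}(M,N)+8L\mathfrak R_m(\mathcal H\circ\mathcal G_M)+\frac4{\sqrt m}+2\sqrt{\frac{2\ln(2/\delta)}m}. \tag{1}
$$

Here $\gamma_{\mathcal S}(M,N)$ compares the qualities of the two learned encoders. They proved $\gamma_{\mathcal S}\le0$ in a linear model with $N\subset M$, and posed the general case as an open problem. Even when $\gamma_{\mathcal S}\le0$, the remainder in (1) allows the larger set to lose. Two questions follow:

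- (Whether) Can the left side of (1) be made non-positive for all $N\subset M$ simultaneously?
- (How much) How much accuracy must be given up for this?

For a single pair, one can keep the smaller model unless a hold-out test clearly favors the larger. This fails for all subsets together. A set must then do as well as each of several smaller models, and the data may be unable to rank those models.

Our contributions are the following.

- We remove both $\gamma_{\mathcal S}$ and the remainder for all nested pairs, while keeping a bound of the form (1) for arbitrary pairs (Theorem 1). Realizability is not needed.
- We prove a matching lower bound (Theorem 2). For classes of at most $2^K$ binary classifiers, at constant confidence, excess risk $\epsilon$ on every subset needs only $O(K/\epsilon^2)$ examples. Ordering the risks as well needs $\Theta(K^2/\epsilon^2)$ in the worst case.
- We answer the open problem negatively for ERM (Proposition 1) and determine the worst-case cost of enforcing $\gamma_{\mathcal S}\le0$ (Theorem 3).

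Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 discusses their limits, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Theory of Multi-modal Learning.** The closest work is [1], whose framework we use. Zhou, Zhang and Liu [2] extend (1) to pairwise metric learning, again with a representation gap and a positive remainder. Lu [3] and Karchmer [4] give statistical and computational separations between multi-modal and uni-modal learning on suitably structured tasks. Huang et al. [5] show how joint training can fail through competition between modalities. SimMLM [6] encourages the ordering we study through a ranking loss on the training data. These works do not guarantee an ordering of population risks for every distribution.

**Monotone Learning.** Viering, Mey and Loog [7] and Mhammedi [8] make risk monotone in the *sample size*, with high probability, by switching predictors only after a significant improvement. Bousquet et al. [9] obtain monotonicity in expectation, and from them we take the idea of deliberately weakening a predictor to leave room for later errors. Sample sizes form a chain. The cost that we identify comes from the branching of the subset order.

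**Aggregation.** Our objective has a quadratic and an entropic penalty, as in $Q$-aggregation [10, 11]. Its analysis uses localization in relative entropy, an idea due to Catoni [12]. We use these tools to compare the solutions of nested aggregation problems.

**Notation:** We write $[K]=\{1,\dots,K\}$ and $\mathrm{KL}$ for relative entropy. The Rademacher complexity is $\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(\mathbf x_i)$, with independent uniform signs $\sigma_i$. The constants $c_1,\dots,c_4$ are positive and absolute.

## 3 The Multi-modal Learning Formulation

An input $\mathbf x=(x^{(1)},\dots,x^{(K)})$ has $K$ modalities. For $M\subseteq[K]$, the mask $p_M$ replaces each modality outside $M$ by a symbol $\perp$. Let $\mathcal G'$ be a class of encoders of masked inputs, and $\mathcal H$ a class of real-valued task mappings on the latent space. Put

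$$\mathcal G_M=\{g\circ p_M:g\in\mathcal G'\},\qquad\mathcal F_M=\mathcal H\circ\mathcal G_M .$$

The sample $\mathcal S$ consists of $m$ independent draws from a distribution $\mathcal D$. The population risk is $r(f)=\mathbb E\,\ell(f(\mathbf x),y)$, its empirical version is $\hat r(f)$, and $r_M^*=\inf_{f\in\mathcal F_M}r(f)$. The *excess risk* of a predictor $f$ for $M$ is $r(f)-r_M^*$. As in [1], we assume that empirical minimizers exist, and we assume the usual measurability conditions.

The *latent representation quality* of an encoder is $\eta(g)=\inf_{h\in\mathcal H}r(h\circ g)-r^*_{[K]}$. In [1] the risk of the true model is subtracted instead, which does not affect differences of $\eta$.

**Randomized Predictors.** An *$M$-mixture* $f$ is a finitely supported distribution on $\mathcal H\times\mathcal G_M$. It predicts by drawing a fresh pair $(h,g)$ for each input. We define $r(f)$ and $\eta(f)$ as the averages of $r(h\circ g)$ and $\eta(g)$. Thus

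$$r_M^*\le\eta(f)+r^*_{[K]}\le r(f). \tag{2}$$

For learned mixtures, set $\gamma_{\mathcal S}(M,N)=\eta(\hat f_M)-\eta(\hat f_N)$. For single pairs $(h,g)$, this is the gap in (1).

**Collections of Modality Sets.** Let $\mathcal C$ be the nonempty collection of subsets of $[K]$ for which predictors are wanted. For $M\in\mathcal C$, let $T_M$ be the number of sets in a longest chain of $\mathcal C$ whose smallest member is $M$. We call $(\hat f_M)_{M\in\mathcal C}$ *ordered* if

$$r(\hat f_M)\le r(\hat f_N)\qquad\text{for all }N\subseteq M\text{ in }\mathcal C .$$

**Example.** A system that must tolerate $k$ missing modalities uses $\mathcal C_k=\{M:|M|\ge K-k\}$. Here $T_M=K-|M|+1\le k+1$. The collection $\mathcal C_K$ contains all $2^K$ subsets.

## 4 Main Results

We keep two of the three assumptions of [1] and drop realizability.

**Assumption 1.** The loss takes values in $[0,1]$ and is $L$-Lipschitz in its first argument.

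**Assumption 2.** The class $\mathcal G'$ is closed under composition with the masks $p_M$.

Other bounded losses are covered by rescaling. Assumption 2 gives $\mathcal G_N\subseteq\mathcal G_M$ whenever $N\subseteq M$.

### 4.1 Risk Comparison without a Remainder

Fix $m\ge2$, $\delta\in(0,1)$ and any baseline $f_0\in\mathcal F_\emptyset$. Set

$$n=\lfloor m/2\rfloor,\qquad\Lambda=\ln\frac{8|\mathcal C|^2}\delta,\qquad\lambda_M=\sqrt{\frac{T_M\Lambda}n},\qquad\kappa=2\cdot10^4 .$$

Let $P_n$ denote the average over the last $n$ examples. The learner has three steps.

**Step 1 (train).** For each $A\in\mathcal C$, compute an ERM $f_A\in\mathcal F_A$ on the first $m-n$ examples. Its gain over the baseline is
$$u_A(\mathbf x,y)=\ell(f_0(\mathbf x),y)-\ell(f_A(\mathbf x),y).$$
Put $u_0=0$.

**Step 2 (aggregate).** Let $\Delta_M$ be the set of probability vectors on $I_M=\{0\}\cup\{A\in\mathcal C:A\subseteq M\}$, and let $\pi$ be uniform on $\{0\}\cup\mathcal C$. Write $u_q=\sum_Aq_Au_A$ and $\psi(q)=1+\mathrm{KL}(q\|\pi)/\Lambda\in[1,2]$. Let $\hat q_M$ maximize over $\Delta_M$ the concave function

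$$\hat J_M(q)=P_nu_q-\lambda_M\big(P_nu_q^2+\psi(q)^2\big). \tag{3}$$

**Step 3 (calibrate).** Put $a_M=P_nu_{\hat q_M}$ and $b_M=\hat J_M(\hat q_M)-\kappa\lambda_M$, so that $a_M\ge b_M+\kappa\lambda_M$. Let $t_M=b_M/a_M$ if $b_M>0$, and $t_M=0$ otherwise. With probability $t_M$, the mixture $\hat f_M$ uses $f_A$ with $A\sim\hat q_M$. Otherwise it uses $f_0$.

The predictor $\hat f_M$ needs only the modalities in $M$, both in training and at test time.

**Theorem 1.** *Define*
$$\varepsilon_M=4L\mathfrak R_m(\mathcal H\circ\mathcal G_M)+c_1\sqrt{\frac{T_M\ln(8|\mathcal C|^2/\delta)}m}.$$
*For every distribution $\mathcal D$, with probability at least $1-\delta$, the following hold for all $M,N\in\mathcal C$ simultaneously:*

*(i) $r(\hat f_M)-r(\hat f_N)\le0$ if $N\subseteq M$;*

*(ii) $r(\hat f_M)-r_M^*\le\varepsilon_M$;*

*(iii) $r(\hat f_M)-r(\hat f_N)\le\gamma_{\mathcal S}(M,N)+\varepsilon_M$.*

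**Remark.** First, for $\mathcal C=\{M,N\}$, part (iii) has the same order as (1) and does not depend on $K$. Second, for nested pairs, (i), (ii) and (2) give
$$r(\hat f_M)-r(\hat f_N)\le-\max\{0,\ r_N^*-r_M^*-\varepsilon_M\}.$$
Additional modalities therefore never hurt, and their available benefit is realized up to $\varepsilon_M$. Third, Step 1 may use any training procedure, including one that optimizes poorly. The proof still gives (i), together with $r(\hat f_M)\le\min_{A\in I_M}r(f_A)+c_1\sqrt{T_M\Lambda/m}$, for any loss in $[0,1]$.

**Principle:** *keep the predictors of nested sets close unless the data show a gain, and weaken the smaller one by the sampling error of their difference.*

To see what this saves, take all subsets and constant $\delta$. Estimating $2^K$ risks separately incurs an error of $\sqrt{K/m}$. A margin of that size at each of $K$ levels would cost $K^{3/2}/\sqrt m$. The quadratic penalty in (3) makes risk differences easier to estimate, and the total cost falls to $K/\sqrt m$.

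### 4.2 Lower Bound for Ordered Learning

The next theorem allows a much larger class of learners. They may see all modalities during training, and $\hat f_M$ may be any randomized classifier that depends on $\mathbf x$ only through $p_M(\mathbf x)$.

**Theorem 2.** *Let $K\ge4$, $2\le k\le K$, $m\ge1$ and $0<\delta\le1/16$, with $|\mathcal C_k|/\delta\ge c_2$. There is a binary classification problem satisfying Assumptions 1 and 2, with $|\mathcal F_{[K]}|\le|\mathcal C_k|$, that has the following property.*

*Suppose a learner is ordered on $\mathcal C_k$ with probability at least $1-\delta$ under every distribution. Then under some distribution, with probability greater than $1/2$, some $M\in\mathcal C_k$ with $|\mathcal F_M|=2$ satisfies*

$$r(\hat f_M)-r_M^*\ge c_3\min\left\{1,\sqrt{\frac{k\ln(|\mathcal C_k|/\delta)}m}\right\}.$$

**Remark.** This matches the second term of $\varepsilon_M$ jointly in $K$, $k$, $m$ and $\delta$. On the same problem, ERM has excess risk $O(\sqrt{\ln(|\mathcal C_k|/\delta)/m})$ on all subsets by a union bound. The factor $\sqrt k$ is therefore the cost of ordering. For $k=K$, the optimal rate is $\min\{1,\sqrt{K(K+\ln(1/\delta))/m}\}$.

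### 4.3 Non-Positivity Guarantee

We now turn to the sign of $\gamma_{\mathcal S}$. An elementary example shows that ERM cannot guarantee it. The same example explains why Theorem 1 uses mixtures.

**Proposition 1.** *There is a problem with $K=2$, satisfying Assumptions 1 and 2, with the following property. For every $m$ and every learner that returns a single pair $(h,g)\in\mathcal H\times\mathcal G_M$ for each $M$, there are a realizable distribution and $i\in\{1,2\}$ such that, with probability at least $2/5$, either $\hat f_{\{i\}}$ has excess risk $1/4$ or*
$$\gamma_{\mathcal S}(\{1,2\},\{i\})=r(\hat f_{\{1,2\}})-r(\hat f_{\{i\}})>0.$$
*For ERM, the displayed event has probability at least $2/5-e^{-m/32}$.*

Mixtures can achieve $\gamma_{\mathcal S}\le0$, but the cost is multiplicative.

**Theorem 3.** *(a) Suppose $\varepsilon>0$ is known and $\sup_{f\in\mathcal F_{[K]}}|\hat r(f)-r(f)|\le\varepsilon$ with probability at least $1-\delta$. There is a learner returning $M$-mixtures that, on this event, is ordered, has $\gamma_{\mathcal S}(M,N)\le0$ for all $N\subseteq M$ in $\mathcal C$, and satisfies*
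$$r(\hat f_M)-r_M^*\le2(T_M+1)\varepsilon\qquad\text{for all }M\in\mathcal C.$$

*(b) For all integers $K\ge2$, $m\ge1$ and $Q\ge2^{K+18}$, there is a binary classification problem satisfying Assumptions 1 and 2, with $|\mathcal F_{[K]}|\le Q^2$, that has the following property. Suppose a learner returns $M$-mixtures for all $M\subseteq[K]$ and, under every distribution, has $\gamma_{\mathcal S}\le0$ on all nested pairs with probability at least $15/16$. Then under some distribution, with probability greater than $1/2$,*
$$\max_M\big(r(\hat f_M)-r_M^*\big)\ge c_4\min\big\{1,K\sqrt{\ln Q/m}\big\}.$$

**Remark.** For the problem in (b), part (a) applies with $\delta=1/16$ and $\varepsilon=O(\sqrt{\ln Q/m})$, so the two bounds match. If $\ln Q\ge K^2$, Theorem 1 orders all the risks with excess risk only $O(\sqrt{\ln Q/m})$. Ordering the representations can thus cost a factor of order $K$ more than ordering the risks.

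## 5 Discussion

Theorem 1 concerns a different learner from (1), and Proposition 1 shows that a change is necessary. The learner is mainly of statistical interest. Its constants are large, and it trains one model for each member of $\mathcal C$. Part of the ordering comes from weakening the smaller models, by an amount that part (ii) controls.

The lower bounds are worst-case statements over distributions and modality sets, without realizability. We claim optimality for the collections $\mathcal C_k$ only. On a chain, for example, the switching method of [7, 8] avoids the factor $\sqrt{T_M}$. Finding the optimal cost for each collection remains open.

## 6 Conclusion

In the framework of Huang et al., more modalities can be guaranteed never to increase the population risk, for all subsets at once and with high probability. The optimal additive cost is of order $\sqrt{K(K+\ln(1/\delta))/m}$. The corresponding guarantee for latent representation quality is also attainable, and in the worst case it costs a factor of order $K$.

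## Appendix A Proof of Main Results

### A.1 Proof of Theorem 1

Write $P$ for expectation under $\mathcal D$, and $\|w\|_n^2=P_nw^2$. Put $\omega=\sqrt{\Lambda/n}$ and $\rho_M=\omega/\sqrt{T_M}$. Then
$$\lambda_M=T_M\rho_M\ge\omega,\qquad\lambda_M\rho_M=\omega^2 .$$

We use the standard Hoeffding, McDiarmid, symmetrization and contraction inequalities [13], and two further results.

*Bousquet's inequality* [14]. Let $\mathcal W$ be a separable class of functions with $|w|\le\beta$ and $Pw^2\le v$, and let $Z=\sup_{w\in\mathcal W}|(P_n-P)w|$. With probability at least $1-e^{-\Lambda}$,
$$Z\le2\,\mathbb EZ+\sqrt{2v}\,\omega+\tfrac83\beta\omega^2. \tag{4}$$

*Empirical Bernstein inequality* [15, Theorem 1]. For a fixed function with $|w|\le1$, with probability at least $1-3e^{-\Lambda}$,
$$|(P_n-P)w|\le\sqrt2\,\omega\|w\|_n+6\omega^2. \tag{5}$$

Until the last step of the proof, we condition on the first $m-n$ examples. The functions $u_A$ are then fixed, with $|u_q|\le1$ and $|u_q-u_{q'}|\le1$. Let $J_M$ be the objective (3) with $P$ in place of $P_n$, and let $q_M^\circ$ maximize it over $\Delta_M$. Abbreviate $u_M^\circ=u_{q_M^\circ}$ and $\hat u_M=u_{\hat q_M}$.

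**Lemma 1.** *For every $q\in\Delta_M$,*
$$J_M(q_M^\circ)-J_M(q)\ge\lambda_M\Big[P(u_q-u_M^\circ)^2+\big(\psi(q)-\psi(q_M^\circ)\big)^2+\frac{\mathrm{KL}(q\|q_M^\circ)}\Lambda\Big].$$
*The same holds with $\hat J_M,\hat q_M,\hat u_M,P_n$ in place of $J_M,q_M^\circ,u_M^\circ,P$.*

*Proof.* Moving mass $s$ to an unused index of $I_M$ changes $\mathrm{KL}(\cdot\|\pi)$ by $s\ln s+O(s)$, and changes the terms involving $u_q$ by $O(s)$. For small $s$ this increases the objective. Hence $q_M^\circ$ has full support on $I_M$, and the derivative of $J_M$ along $\Delta_M$ vanishes there.

The left side therefore equals the Bregman divergence of $-J_M$ between $q$ and $q_M^\circ$. The linear term contributes zero. The divergence of $q\mapsto Pu_q^2$ is $P(u_q-u_M^\circ)^2$, and that of $\psi^2$ is
$$\big(\psi(q)-\psi(q_M^\circ)\big)^2+2\psi(q_M^\circ)\,\mathrm{KL}(q\|q_M^\circ)/\Lambda .$$
Since $\psi\ge1$, the claim follows. The argument for $P_n$ is identical. ∎

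**Lemma 2.** *If $\lambda_M\le1$, then with probability at least $1-2e^{-\Lambda}$,*
$$|(P_n-P)(\hat u_M-u_M^\circ)|\le2000\rho_M,\qquad\|\hat u_M-u_M^\circ\|_n\le\frac{50}{\sqrt{T_M}}. \tag{6}$$

*Proof.* Drop the subscript $M$, and let $\mathcal B=\{q\in\Delta:J(q^\circ)-J(q)\le2500\rho\}$. By Lemma 1, each $q\in\mathcal B$ has
$$P(u_q-u^\circ)^2\le2500/T,\qquad\mathrm{KL}(q\|q^\circ)\le2500\Lambda/T .$$

Let $X_A=\frac1n\sum_i\sigma_iu_A(\mathbf x_i,y_i)$, summed over the last $n$ examples. Then $\mathbb Ee^{sX_A}\le e^{s^2/(2n)}$. For $s>0$, the variational formula for relative entropy gives
$$s\sum_Aq_AX_A\le\mathrm{KL}(q\|q^\circ)+\ln\sum_Aq_A^\circ e^{sX_A}.$$
Taking expectations and using Jensen's inequality,
$$\mathbb E\sup_{q\in\mathcal B}\sum_Aq_AX_A\le\inf_{s>0}\Big(\frac{2500\Lambda}{Ts}+\frac s{2n}\Big)=50\sqrt2\,\rho .$$

Let $\phi(t)$ be either $t$ or $t-\lambda t^2$. Both are 3-Lipschitz on $[-1,1]$. Define
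$$Z_\phi=\sup_{q\in\mathcal B}\big|(P_n-P)\big(\phi(u_q)-\phi(u^\circ)\big)\big|.$$
Since $q^\circ\in\mathcal B$, the two one-sided suprema are nonnegative, and $Z_\phi$ is at most their sum. Symmetrization and contraction give $\mathbb EZ_\phi\le2\cdot2\cdot3\cdot50\sqrt2\,\rho\le850\rho$.

Apply (4) with $\beta=3$ and $v=9\cdot2500/T$, and use $\omega^2=\lambda\rho\le\rho$. With probability at least $1-2e^{-\Lambda}$, both choices of $\phi$ satisfy
$$Z_\phi\le(1700+213+8)\rho\le2000\rho.$$
On this event, the second choice gives
$$\hat J(q)-\hat J(q^\circ)\le J(q)-J(q^\circ)+2000\rho\qquad\text{for all }q\in\mathcal B. \tag{7}$$

Suppose $\hat q\notin\mathcal B$. Some $q$ on the segment from $q^\circ$ to $\hat q$ then has $J(q^\circ)-J(q)=2500\rho$. Concavity gives $\hat J(q)\ge\hat J(q^\circ)$, contradicting (7). Hence $\hat q\in\mathcal B$, and the choice $\phi(t)=t$ gives the first claim. Lemma 1 and (7) give $\lambda\|\hat u-u^\circ\|_n^2\le\hat J(\hat q)-\hat J(q^\circ)\le2000\rho$, which implies the second. ∎

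**The good event.** We require the following:

1. $|(P_n-P)u_A|\le2\omega$ for every $A\in\mathcal C$.
2. The bounds (6) hold for every $M\in\mathcal C$ with $\lambda_M\le1$.
3. The bound (5) holds for $w=u_M^\circ-u_N^\circ$, for every $N\subsetneq M$ in $\mathcal C$.

By Hoeffding's inequality, Lemma 2 and (5), the total failure probability is at most $(4|\mathcal C|+\frac32|\mathcal C|^2)e^{-\Lambda}$. Assume that all three hold.

Put $e_M=(P_n-P)\hat u_M$, so that $|e_M|\le2\omega$. The true gain of $\hat f_M$ over the baseline is
$$\Gamma_M:=r(f_0)-r(\hat f_M)=t_M(a_M-e_M).$$
If $b_M\le0$, then $\Gamma_M=0$. If $b_M>0$, then $a_M\ge\kappa\lambda_M$, and so
$$\Gamma_M=b_M\Big(1-\frac{e_M}{a_M}\Big),\qquad\frac{|e_M|}{a_M}\le\frac1{4\sqrt{T_M}}. \tag{8}$$
In both cases $\Gamma_M\ge0$.

**Proof of (i).** Let $N\subsetneq M$. If $b_N\le0$, then $\Gamma_M\ge0=\Gamma_N$. So assume $b_N>0$. Then $\kappa\lambda_N\le a_N\le1$, and (6) applies to both $M$ and $N$.

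Write $T,\lambda,\rho$ for $T_M,\lambda_M,\rho_M$. Since $T_N\ge T+1$, we have $\rho_N\le\rho$ and
$$\lambda_N-\lambda\ge\omega(\sqrt{T+1}-\sqrt T)\ge\rho/3 .$$
Let $G=\hat J_M(\hat q_M)-\hat J_M(\hat q_N)$. It is nonnegative because $\Delta_N\subseteq\Delta_M$. Since $\hat J_M\ge\hat J_N$ on $\Delta_N$,
$$b_M-b_N\ge G+\kappa\rho/3. \tag{9}$$
In particular $b_M>0$.

By Lemma 1, both $\|\hat u_M-\hat u_N\|_n$ and $|\psi(\hat q_M)-\psi(\hat q_N)|$ are at most $\sqrt{G/\lambda}$. By (3),
$$a_M-a_N=G+\lambda\big[P_n\hat u_M^2-P_n\hat u_N^2+\psi(\hat q_M)^2-\psi(\hat q_N)^2\big].$$
As $|u_q|\le1$ and $1\le\psi\le2$, it follows that
$$|a_M-a_N|\le G+6\sqrt{\lambda G}. \tag{10}$$

Next, (6) gives $\|u_M^\circ-u_N^\circ\|_n\le\sqrt{G/\lambda}+100/\sqrt T$. Combining this with (5) and the first bound in (6),
$$|e_M-e_N|\le4000\rho+\sqrt2\,\omega\Big(\sqrt{G/\lambda}+\frac{100}{\sqrt T}\Big)+6\omega^2\le\sqrt{2\rho G}+4148\rho. \tag{11}$$

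From (8) we have the identity
$$\Gamma_M-\Gamma_N=(b_M-b_N)\Big(1-\frac{e_M}{a_M}\Big)-\frac{b_N}{a_N}\Big[e_M-e_N+\frac{e_M}{a_M}(a_N-a_M)\Big].$$
Insert (8)–(11), using $0<b_N/a_N\le1$ and $\lambda/T=\rho$:
$$
\begin{aligned}
\Gamma_M-\Gamma_N&\ge\frac34\Big(G+\frac{\kappa\rho}3\Big)-\sqrt{2\rho G}-4148\rho-\frac G4-\frac32\sqrt{\rho G}\\
&\ge\frac G2-3\sqrt{\rho G}+852\rho\ \ge\ 0 .
\end{aligned}
$$
The last step uses $3\sqrt{\rho G}\le G/2+9\rho/2$. This proves (i).

**Proof of (ii) and (iii).** We have $\Gamma_M=\max\{b_M,0\}-t_Me_M\ge b_M-2\omega$. Evaluating (3) at the point mass on $A\in I_M$ gives $b_M\ge Pu_A-2\omega-(\kappa+5)\lambda_M$. Therefore
$$r(\hat f_M)\le\min_{A\in I_M}r(f_A)+(\kappa+9)\lambda_M. \tag{12}$$

So far we have not used how the $f_A$ were trained. Now remove the conditioning, and let $\hat r_1$ be the empirical risk on the first $n_1=m-n$ examples. Since $f_M$ is an ERM,
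$$r(f_M)-r_M^*\le\sup_{f\in\mathcal F_M}\big(r(f)-\hat r_1(f)\big)+\min_{f\in\mathcal F_M}\hat r_1(f)-r_M^* .$$
The expected minimum is at most $r_M^*$. By symmetrization and contraction, the right side thus has expectation at most $2L\mathfrak R_{n_1}(\mathcal F_M)$. Jensen's inequality gives $n_1\mathfrak R_{n_1}\le m\mathfrak R_m$, so this is at most $4L\mathfrak R_m(\mathcal F_M)$.

Changing one example changes the right side by at most $2/n_1$. By McDiarmid's inequality, outside an event of probability $|\mathcal C|e^{-\Lambda}$,
$$r(f_M)-r_M^*\le4L\mathfrak R_m(\mathcal F_M)+\sqrt2\,\omega\qquad\text{for all }M\in\mathcal C.$$
With (12) and $n\ge m/3$, this gives (ii) for $c_1=\sqrt3(\kappa+11)$. The total failure probability is at most $7|\mathcal C|^2e^{-\Lambda}\le\delta$.

Finally, (ii) and (2) give $r(\hat f_M)\le\eta(\hat f_M)+r^*_{[K]}+\varepsilon_M$ and $r(\hat f_N)\ge\eta(\hat f_N)+r^*_{[K]}$. Subtracting proves (iii). ∎

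### A.2 Proof of Theorem 2

In all remaining constructions, $y\in\{\pm1\}$ and $\ell(z,y)=(1-yz)/2$ for $z\in[-1,1]$. This is the expected zero-one loss of a random sign with mean $z$.

**A lemma on trees.** Consider the tree of binary strings of length at most $d$. Write $v^-$ for the parent of $v$, and $v\preceq w$ if $v$ is a prefix of $w$. The weights $\nu(v)=2^{-|v|}/d$ form a probability distribution on the non-root nodes.

**Lemma 3.** *Let $s>0$. Suppose real numbers $\mu_v\le1$ and $\varphi_v$ satisfy:*

- *$\mu_v\le\mu_{v^-}$ at every non-root node;*
- *$\varphi_{v0}+\varphi_{v1}\le1$ at every internal node;*
- *$\mu_w\ge1-\min\{1/4,\ sd/16\}$ at every leaf.*

*Then the set $V=\{v\text{ non-root}:(1+s)\mu_v>\mu_{v^-}+s\varphi_v\}$ has $\nu(V)\ge1/4$.*

*Proof.* Telescoping along a uniformly random path gives $\sum_v\nu(v)(\mu_{v^-}-\mu_v)\le s/16$. By Markov's inequality, the nodes with $\mu_{v^-}-\mu_v\ge s/4$ have mass at most $1/4$. In each pair of siblings at least one has $\varphi_v\le1/2$, so such nodes have mass at least $1/2$. Also $\mu_v\ge3/4$ everywhere. Hence $s(\mu_v-\varphi_v)\ge s/4>\mu_{v^-}-\mu_v$ on a set of mass at least $1/4$. ∎

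**The modality sets.** Let $d=\max\{1,\lfloor k/4\rfloor\}$. Then $2d\le k\le7d$ and $4d\le K$. Label $2d$ of the modalities by the elements of $[d]\times\{0,1\}$, and put
$$R_v=\{(j,1-v_j):j\le|v|\}.$$
A *block* is a $d$-element subset $A$ of the other $K-2d$ modalities. The number of blocks is $B=\binom{K-2d}d\ge(K/(2d))^d$. Since $K/(2d)\ge\max\{2,K/k\}$,
$$|\mathcal C_k|\le(eK/k)^k\le(K/(2d))^{5k/2}\le B^{18}. \tag{13}$$

Define $M_{A,v}=[K]\setminus(A\cup R_v)$, which belongs to $\mathcal C_k$. Then $M_{A',w}\subseteq M_{A,v}$ exactly when $A'=A$ and $v\preceq w$.

**The inputs and the classes.** For each block $A$ and leaf $w$ there is a hidden sign $\xi_{A,w}$. We store it by standard secret sharing. Each modality in $M_{A,w}$ receives one sign, and these signs are uniform subject to having product $\xi_{A,w}$. This is done independently for each $(A,w)$. A modality consists of the signs it receives.

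The encoder $g_{A,w}$ returns this product if all of $M_{A,w}$ is present, and returns $1$ otherwise. Let $\mathcal G'$ consist of these encoders and the constant $1$, and let $\mathcal H$ contain only the identity. Assumption 2 holds, $|\mathcal F_{[K]}|=B2^d+1\le|\mathcal C_k|$, and $|\mathcal F_{M_{A,w}}|=2$ for each leaf $w$.

An incomplete set of shares is uniform, whatever the hidden sign. So, given the label and all hidden signs, the law of $p_{M_{A,v}}(\mathbf x)$ depends only on $(\xi_{A,w})_{w\succeq v}$. Averaging the classifier $\hat f_{M_{A,v}}$ over the shares gives a function $\Phi_{A,v}$ of these signs, with values in $[-1,1]$. This function does not depend on the law of the label and hidden signs, and
$$r(\hat f_{M_{A,v}})=\tfrac12\big(1-\mathbb E[y\Phi_{A,v}]\big).$$

**The distributions.** Set
$$\alpha=\tfrac12\min\Big\{1,\sqrt{d\ln(B/\delta)/m}\Big\},\qquad\chi=m\alpha^2/d\le\tfrac14\ln(B/\delta).$$
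A parameter $\theta$ assigns to each block a value $\theta_A$, which is either *null* or a non-root node.

Under $\mathcal D_\theta$, the label $y$ is uniform. An independent level $\tau$ equals $0$ with probability $1/2$ and is otherwise uniform on $[d]$.

- If $\tau=0$, every $\xi_{A,w}$ equals $y$.
- If $\tau=j\ge1$, draw signs $\zeta_{A,v}$ for all $A$ and all $|v|=j$, independently given $y$. The sign $\zeta_{A,v}$ has mean $\alpha y$ if $v=\theta_A$, and mean $0$ otherwise. Set $\xi_{A,w}=\zeta_{A,v}$ for every leaf $w\succeq v$.

The risks of fixed classifiers for the sets $M_{A,v}$ depend on $\theta$ only through $\theta_A$.

**Accurate predictors are misordered under many alternatives.** Fix the learner's output and a block $A$, and drop $A$ from the notation. Let
$$\mu_v=\tfrac12\big(\Phi_v(\mathbf 1)-\Phi_v(-\mathbf 1)\big)\le1.$$
When $\tau=|v|\ge1$, the value of $\Phi_{v^-}$ is a function of $\zeta_v$ and the sign of its sibling. Let $\varphi_v$ be the mean of $\zeta_v\Phi_{v^-}$ when these two signs are independent and uniform. Averaging over their four values gives $\varphi_{v0}+\varphi_{v1}=\mu_v$ at every internal node.

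If the block is null, then $2\mathbb E[y\Phi_v]=\mu_v$ for all $v$, and the excess risk at a leaf $w$ is $(1-\mu_w)/4$.

If $\theta_A=v$, then given $\tau=|v|$, the label and the signs $\zeta$ of this block have density $1+\alpha y\zeta_v$ with respect to the uniform law. With $s=\alpha/d$, this gives
$$2\mathbb E[y\Phi_v]=(1+s)\mu_v,\qquad2\mathbb E[y\Phi_{v^-}]=\mu_{v^-}+s\varphi_v .$$

Let $V_A$ be the set $V$ of Lemma 3 for these numbers. It is determined by the learner's output, and it has two properties.

- **(F1)** If $\theta_A\in V_A$, the output is not ordered.
- **(F2)** If block $A$ is null, the output is ordered, and all leaves have excess risk at most $\alpha/64$, then $\nu(V_A)\ge1/4$.

The first follows from the last display, and the second from Lemma 3.

**The sample cannot exclude these alternatives.** Suppose, for a contradiction, that under every $\mathcal D_\theta$, with probability at least $1/2$, all leaves of all blocks have excess risk at most $\alpha/64$.

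Draw the $\theta_A$ independently, each null with probability $15/16$ and otherwise distributed as $\nu$. Let $\tilde{\mathcal S}$ consist of the sample, its hidden variables and the learner's random seed. Relative to the all-null parameter, the likelihood of $\tilde{\mathcal S}$ is $\prod_AW_{A,\theta_A}$, where $W_{A,\mathrm{null}}=1$ and
$$W_{A,v}=\prod_{i:\,\tau_i=|v|}\big(1+\alpha y_i\zeta_{A,v}^{(i)}\big).$$
The $\theta_A$ are therefore independent given $\tilde{\mathcal S}$.

Conditionally on block $A$ being null, we have $\mathbb EW_{A,v}=1$ and, since $\alpha\le1/2$,
$$\mathbb EW_{A,v}^{-1}=\Big(1+\frac{\alpha^2}{2d(1-\alpha^2)}\Big)^m\le e^\chi .$$
Call $A$ *balanced* if $\sum_v\nu(v)(W_{A,v}+W_{A,v}^{-1})\le32e^\chi$. By Markov's inequality, each block is both null and balanced with probability at least $7/8$. By Markov's inequality again, with probability at least $3/4$ this is true of at least $B/2$ blocks.

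Let $\mathcal E$ be the event that at least $B/2$ blocks are balanced and have $\nu(V_A)\ge1/4$. It is determined by $\tilde{\mathcal S}$. By (F2),
$$\Pr(\mathcal E)\ge\tfrac34-\tfrac12-\delta\ge\tfrac18 .$$
For each block counted in $\mathcal E$, the Cauchy–Schwarz inequality gives
$$\sum_{v\in V_A}\nu(v)W_{A,v}\ge\frac{\nu(V_A)^2}{\sum_v\nu(v)W_{A,v}^{-1}}\ge\frac{e^{-\chi}}{512}.$$
Hence
$$\Pr(\theta_A\in V_A\mid\tilde{\mathcal S})=\frac{\sum_{v\in V_A}\nu(v)W_{A,v}}{15+\sum_v\nu(v)W_{A,v}}\ge\frac{e^{-2\chi}}{512\cdot47}\ge p:=2^{-15}e^{-2\chi}.$$

By (F1) and conditional independence,
$$\delta\ge\Pr(\text{not ordered})\ge\tfrac18\big(1-e^{-pB/2}\big)>\tfrac1{16}\min\{1,pB/2\}.$$
As $\delta\le1/16$, this forces $B/\delta<2^{20}e^{2\chi}\le2^{20}\sqrt{B/\delta}$, so $B/\delta<2^{40}$. By (13), this contradicts $|\mathcal C_k|/\delta\ge c_2$ for $c_2=2^{720}$.

Thus under some $\mathcal D_\theta$, with probability greater than $1/2$, some leaf has excess risk above $\alpha/64$. Finally, (13) and $d\ge k/7$ give $d\ln(B/\delta)\ge k\ln(|\mathcal C_k|/\delta)/126$, which completes the proof. ∎

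### A.3 Proof of Proposition 1

Both modalities are signs. Let $g_i$ return $x^{(i)}$ if it is present and $1$ otherwise. Take $\mathcal G'=\{1,g_1,g_2\}$ and let $\mathcal H$ contain only the identity, so that $\gamma_{\mathcal S}$ equals the risk difference.

Let $x^{(1)}$ be uniform, and obtain $x^{(2)}$ by flipping it independently with probability $p=1/(5m)$. Under $\mathcal D_i$, obtain $y$ by flipping $x^{(i)}$ independently with probability $1/4$. This distribution is realizable in the sense of [1], since the law of $y$ given $\mathbf x$ depends only on $g_i(\mathbf x)$. The risks are
$$r(g_i)=\tfrac14,\qquad r(g_{3-i})=\tfrac14+\tfrac p2,\qquad r(1)=\tfrac12 .$$

The two distributions agree on $\{x^{(1)}=x^{(2)}\}$, so the laws of the sample are within total variation distance $mp=1/5$. Therefore
$$\Pr\nolimits_{\mathcal D_1}(\hat f_{\{1,2\}}=g_1)+\Pr\nolimits_{\mathcal D_2}(\hat f_{\{1,2\}}=g_2)\le\tfrac65 .$$
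For some $i$, the event $\hat f_{\{1,2\}}\ne g_i$ thus has probability at least $2/5$ under $\mathcal D_i$. On this event, either $\hat f_{\{i\}}=1$, which has excess risk $1/4$, or $\hat f_{\{i\}}=g_i$ and $\gamma_{\mathcal S}>0$.

For ERM, the first case requires $\hat r(1)\le\hat r(g_i)$. By Hoeffding's inequality, this has probability at most $e^{-m/32}$. ∎

### A.4 Proof of Theorem 3

**Part (a).** For $M\in\mathcal C\cup\{\emptyset\}$, let $f_M=h_M\circ g_M$ be an ERM on the whole sample. For $M\in\mathcal C$, put
$$a_M=\hat r(f_\emptyset)-\hat r(f_M),\qquad b_M=\max\{0,\ a_M-2T_M\varepsilon\}.$$
The mixture $\hat f_M$ uses $f_M$ with probability $b_M/a_M$, where $0/0=0$, and uses $f_\emptyset$ otherwise.

Let $R$ denote either $r$ or $\eta+r^*_{[K]}$. Since $\hat r(f_M)=\min_h\hat r(h\circ g_M)$, uniform convergence gives $|R(f_M)-\hat r(f_M)|\le\varepsilon$ in both cases. Averaging,
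$$\big|R(\hat f_M)-\big(\hat r(f_\emptyset)-b_M\big)\big|\le\varepsilon. \tag{14}$$

Let $N\subsetneq M$ in $\mathcal C$, so that $a_M\ge a_N$ and $T_N\ge T_M+1$.

- If $b_N>0$, then $b_M\ge b_N+2\varepsilon$, and (14) gives $R(\hat f_M)\le R(\hat f_N)$.
- If $b_N=0$, then $\hat f_N=f_\emptyset$. Either $b_M=0$ and $\hat f_M=f_\emptyset$, or $a_M>2\varepsilon$ and $R(f_M)\le R(f_\emptyset)$. Again $R(\hat f_M)\le R(\hat f_N)$.

This proves both orderings. Also, (14) gives
$$r(\hat f_M)\le\hat r(f_M)+(2T_M+1)\varepsilon\le r_M^*+2(T_M+1)\varepsilon .$$

**Part (b).** Let $d=\lfloor K/2\rfloor$ and $M_v=[K]\setminus R_v$, with $R_v$ as in A.2. For each leaf $w$, share a vector $\xi_w\in\{\pm1\}^Q$, coordinate by coordinate, among the modalities in $M_w$. The encoder $g_w$ returns $\xi_w$ if all of $M_w$ is present, and $\mathbf 1$ otherwise. Let $\mathcal G'$ consist of the $g_w$ and the constant $\mathbf 1$. Let $\mathcal H$ consist of the $Q$ coordinate projections. Assumption 2 holds, and $|\mathcal F_{[K]}|\le2^dQ+1\le Q^2$.

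Put $\alpha=\frac12\min\{1,\sqrt{\ln Q/m}\}$ and $s=2\alpha$. Under the null distribution, $y$ is uniform, and the signs $y\xi_{w,i}$ have mean $1/2$ and are independent of each other and of $y$. A *$v$-alternative* raises this mean to $1/2+\alpha$ at one coordinate $i_w$ for each leaf $w\succeq v$.

Average the laws of the sample over independent uniform choices of the $i_w$. The likelihood ratio with respect to the null is a product over leaves of averages of $Q$ independent likelihood ratios. Each of these $Q$ ratios has second moment $(1+4\alpha^2/3)^m\le Q^{1/3}$ under the null. The second moment of the product is therefore at most
$$\big(1+Q^{-2/3}\big)^{2^d}\le\exp(2^{-12}).$$
By the Cauchy–Schwarz inequality, the averaged law is within total variation distance $1/64$ of the null law.

Let $\mu_v$ be the weight that $\hat f_{M_v}$ puts on nonconstant encoders. Let $\varphi_v$ be the weight that $\hat f_{M_{v^-}}$ puts on $\{g_w:w\succeq v\}$. Then $\varphi_{v0}+\varphi_{v1}=\mu_v\le1$. Define $V$ from these numbers as in Lemma 3.

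Under a $v$-alternative, the quantity $2-4\inf_hr(h\circ g)$ equals $0$ for the constant encoder, $1+s$ for $g_w$ with $w\succeq v$, and $1$ for the other $g_w$. Hence
$$4\gamma_{\mathcal S}(M_{v^-},M_v)=(1+s)\mu_v-\mu_{v^-}-s\varphi_v,$$
which is positive exactly when $v\in V$.

Under the null, $4\gamma_{\mathcal S}(M_{v^-},M_v)=\mu_v-\mu_{v^-}$, and the excess risk at a leaf $w$ is $(1-\mu_w)/4$. Suppose that under the null, with probability at least $1/2$, all excess risks are at most $\frac14\min\{1/4,\ sd/16\}$. Lemma 3 then gives $\nu(V)\ge1/4$ with probability at least $7/16$. So some fixed node $v$ belongs to $V$ with probability at least $7/64$.

By the total variation bound, under some $v$-alternative we have $v\in V$ with probability at least $6/64>1/16$. This contradicts the guarantee on $\gamma_{\mathcal S}$. Since $d\ge K/3$, we have $sd\ge\frac13\min\{1,K\sqrt{\ln Q/m}\}$, and the claim follows. ∎
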